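# Value of Data under the Multivariate Kolmogorov Metric for Two-Stage Programs with Piecewise Linear Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Among the ζ-structure metrics used by Zhao and Guan, the Uniform (Kolmogorov) metric has a confidence radius $\theta$ of order $M^{-1/2}$ in every dimension, where $M$ is the number of observations. We determine what this radius costs in the objective. Consider a nonconstant, continuous, piecewise linear recourse function on $[0,1]^n$, and let $k$ be the largest number of coordinates in the equation of one of its kinks. Suppose that the true density is bounded above and away from zero. Then the worst-case expected cost exceeds the true one by the exact order $\theta$ if $k\le2$, and $\theta^{2/k}\log^{m-1}(1/\theta)$ if $k\ge3$. The integer $m$ is explicit and equals one for odd $k$. For convex recourse with $k=n\ge3$ and a continuous density, we also find the leading constant. For discrete distributions we find the exact worst-case order in terms of the number of scenarios. Finally, we treat two-stage programs with a unique optimal decision and either finitely many decisions or recourse of the form $\varphi(\xi-Tx)$. Under the same density bounds, if $k\ge3$ at the optimum, the risk-averse value exceeds the risk-neutral value by the exact order $M^{-1/k}(\log M)^{m-1}$.

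**Keywords:** stochastic program, Kolmogorov metric, value of data, Koksma–Hlawka inequality, piecewise linear function

## 1 Introduction

A two-stage stochastic program fixes a decision before a random vector $\xi$ is seen, and pays a recourse cost afterwards:

$$\text{(SP)}\qquad v=\min_{x\in X}\ c^Tx+\mathbb E_{\mathbb P}[Q(x,\xi)].$$

We take $\xi\in\Omega=[0,1]^n$. When $\mathbb P$ is known only through $M$ independent observations, Zhao and Guan [19] replace (SP) by

$$\text{(RA-SP)}\qquad v_M=\min_{x\in X}\ c^Tx+\sup_{\mathbb Q:\ d_\zeta(\mathbb Q,\mathbb P_0)\le\theta}\mathbb E_{\mathbb Q}[Q(x,\xi)].$$

Here $\mathbb P_0$ is a reference distribution, $\mathbb Q$ ranges over distributions on $\Omega$, and $d_\zeta$ is one of five ζ-structure metrics. They measure the value of data by the speed at which $\theta$ may shrink. The decision maker, however, pays $v_M-v$.

For four of the five metrics, a Lipschitz recourse function is a multiple of a test function, so a ball containing $\mathbb P$ costs $O(\theta)$. The exception is the Uniform metric

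$$d_U(\mathbb P,\mathbb Q)=\sup_{w\in\mathbb R^n}|\mathbb P(\xi\le w)-\mathbb Q(\xi\le w)|.$$

This metric is statistically attractive. Around the empirical distribution, a radius of order $M^{-1/2}$ gives a confidence set for every $\mathbb P$ [14]. A Kantorovich ball needs a radius of order at least $M^{-1/n}$ when $\mathbb P$ has a density [7]. We therefore ask how much of this advantage reaches the objective, and which feature of the second stage decides it. The quantity to understand is

$$\omega(f,\mathbb P,\theta)=\sup\{\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f:\ d_U(\mathbb Q,\mathbb P)\le\theta\},\qquad f=Q(x,\cdot).$$

Kolmogorov–Smirnov confidence sets on the line are studied in [2]. In higher dimensions, the Koksma–Hlawka inequality gives $\omega=O(\theta)$ when $f$ has bounded Hardy–Krause variation; see [1] for general measures. Owen [16] showed that a single oblique kink can have infinite variation once $n\ge3$. For Lipschitz functions and the uniform distribution, Proinov's inequality [17] gives a quadrature error of order $\theta^{1/n}$.

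Other work avoids the obstruction. Heitsch, Leövey and Römisch [11], whose setting is closest to ours, prove smoothness of ANOVA terms of linear recourse functions. Discrepancies over other test sets are used for piecewise smooth integrands in [3] and for mixed-integer recourse in [12]. Rates near $M^{-1/2}$ can also be obtained by giving up coverage of $\mathbb P$ [10] or by adapting the metric to the loss [9]. To our knowledge, the order of $\omega$ for a given piecewise linear function has not been determined.

We determine it for every continuous piecewise linear $f$. The main parameter is the *width* $k$, the largest number of nonzero entries in the normal vector of a kink. For a linear second stage with complete recourse and random right-hand side, these normals are edge directions of the dual polytope. Our contributions are the following.

1. We prove that if a mixed derivative of $f$ in $s\ge2$ distinct coordinates has support of codimension $d$, then $s\le k+(d-1)\lfloor k/2\rfloor$. This controls all intersections of kinks by the kinks themselves.

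2. We find the order of the worst case of $\omega$ over distributions with $N$ scenarios, and over all distributions. In particular, $\mathbb P\mapsto\mathbb E_{\mathbb P}f$ is Lipschitz for $d_U$ if and only if $k\le2$.

3. For a density bounded above and away from zero, and $k\ge3$, we prove $\omega\asymp\theta^{2/k}\log^{m-1}(1/\theta)$. The exponent does not involve $n$. If also $f$ is convex, $k=n$, and the density is continuous, we compute the leading constant.

4. We transfer these continuous-case results to $v_M-v$, for programs with a unique optimal decision and either finite $X$ or $Q(x,\xi)=\varphi(\xi-Tx)$.

Section 2 proves the geometric inequality. Sections 3 and 4 treat the discrete and continuous cases. Section 5 gives examples, and Section 6 concludes.

## 2 Mixed Derivatives of Piecewise Linear Functions

This section attaches three integers to a recourse function and relates them. Constants implied by $\lesssim$ and $\asymp$ may depend on $n$, on $f$, and on bounds for the density. They do not depend on $\theta$, $M$ or $N$.

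### 2.1 Definitions

Let $f$ be nonconstant, continuous, and affine on each cell of a finite polyhedral subdivision of $\Omega$. Faces of cells count as cells. A *wall* is an $(n-1)$-dimensional cell that meets the interior $\Omega^\circ$ and across which $\nabla f$ jumps.

For nonempty $S\subseteq[n]$, put $\partial_S=\prod_{i\in S}\partial/\partial\xi_i$. Let $Z_S$ be the support of the distribution $\partial_Sf$ in $\Omega^\circ$. Let $d(S)$ be its codimension, with $d(S)=\infty$ if $Z_S$ is empty. We define:

- the **width** $k$, the largest number of nonzero entries in the normal of a wall, with $k=1$ if there is no wall;
- the **order** $\kappa=\max_S\,(|S|-d(S))\ge1$;
- for $k\ge3$, the **multiplicity** $m=\max\{d(S):\ 2|S|=k(d(S)+1)\}$.

Let $\sigma$ be a cell meeting $\Omega^\circ$, let $V$ be the quotient of $\mathbb R^n$ by its direction space, and write $\bar u$ for the image of $u$ in $V$. Near a relative interior point $\xi^0$ of $\sigma$,

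$$f(\xi^0+u)=f(\xi^0)+(\text{linear in }u)+g(\bar u).\tag{1}$$

Here $g$ is *conical*: it is continuous, and linear on each cone of a complete fan of pointed polyhedral cones. The last two terms of (1) do not depend on $\xi^0$. Thus $Z_S$ is a union of relative interiors of cells.

Near a relative interior point of a wall, let $a$ be the unit normal and $z$ the signed distance to the wall. Then $f$ is an affine function plus $\gamma z_+$ with $\gamma\neq0$, and

$$\partial_Sf=\gamma\Big(\prod_{i\in S}a_i\Big)\delta^{(|S|-2)}(z),\qquad |S|\ge2.\tag{2}$$

Taking a widest wall shows that $\kappa\ge k-1$ and $m\ge1$.

We use three standard facts. If $\nu=\mathbb Q-\mathbb P$ and $d_U(\mathbb P,\mathbb Q)\le\theta$, inclusion–exclusion gives

$$|\nu(R)|\le2^n\theta\quad\text{for every product of intervals }R.\tag{3}$$

Integration by parts in each coordinate gives the Koksma–Hlawka bound

$$|\nu(g)|\lesssim\theta\sum_{S\ne\emptyset}\|\partial_Sg\|_{L^1(\Omega)}\quad\text{for smooth }g.\tag{4}$$

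Finally, for $\Phi\in C_c^\infty(\Omega^\circ)$, the measure $\partial_S\Phi\,d\xi$ has mass zero and satisfies

$$\sup_w\Big|\int_{\xi\le w}\partial_S\Phi\Big|\le\|\Phi\|_\infty,\qquad \int f\,\partial_S\Phi=(-1)^{|S|}\langle\partial_Sf,\Phi\rangle.\tag{5}$$

### 2.2 Relationships Among the Indices

Let $g$ be conical on a $d$-dimensional Euclidean space $V$. Let $D$ be a product of derivatives along nonzero vectors, with symbol $D(y)$. If $Dg$ is supported in $\{0\}$, then $Dg=P(\partial)\delta$ for a polynomial $P$, and we set

$$R_g(y)=P(y)/D(y).$$

Since these operators commute, $R_g$ does not depend on $D$. We call $g$ *essential* if $R_g\ne0$. For $d=1$, the second derivative shows that $g$ is essential exactly when it is not linear.

The function $R_g$ is a Fourier–Laplace transform of the kind used for hyperplane arrangements [4]. Local obstructions to writing piecewise linear functions as sums of simpler ones are studied in [15].

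For $r\ne0$, expanding $g$ near $r$ as in (1) gives a conical function $g_r$ on $V/\mathbb Rr$. We call the line $\mathbb Rr$ a *pole* if $\langle r,y\rangle$ divides the reduced denominator of $R_g$.

**Lemma 1.** *Let $d\ge2$. Then $R_g$ is defined for every conical $g$. If $g$ is essential, its poles are simple and there are at least $d+1$ of them. For each pole $\mathbb Rr$, at least one of $g_r$ and $g_{-r}$ is essential.*

*Proof.* Let $u$ lie in the relative interior of a cone having $r$ as a ray. Every linear piece of $g$ near $u$ takes the value $g(r)$ at $r$, so $\partial_rg$ is constant near $u$. Hence any product of at least two derivatives that includes $\partial_r$ annihilates $g$ near $u$.

Let $D$ have one factor for each line spanned by a ray of the fan. Then $Dg$ is supported in $\{0\}$, so $R_g$ exists and has only simple poles. The function $g$ is homogeneous of degree $1$ and $\delta$ is homogeneous of degree $-d$. Thus $R_g$ is homogeneous of degree $-(d+1)$, and it has at least $d+1$ poles unless it is zero.

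Fix one of these lines $\mathbb Rr$, and let $D'$ have two factors for each of the other lines. By the first paragraph, $D'g$ is supported on $\mathbb Rr$. The induced derivatives of $g_r$ and $g_{-r}$ are therefore supported at the origin of $V/\mathbb Rr$. If neither function is essential, both derivatives vanish. By homogeneity, $D'g$ is then supported in $\{0\}$. Hence $D'(y)$ is a denominator for $R_g$, and $\mathbb Rr$ is not a pole. □

**Lemma 2.** *Let $g$ be essential, and let $w_1,\dots,w_s\in V$ be nonzero. Suppose that the linear span of each wall of $g$ contains all but at most $k$ of these vectors. With $q=\lfloor k/2\rfloor$,*

$$s\le s_d:=k+(d-1)q.$$

*If $d\ge2$ and $2s=k(d+1)$, then $k=2q$. In that case there are a basis $r_1,\dots,r_d$ and a vector $r_0=r_1+\dots+r_d$ such that each line $\mathbb Rr_j$ contains exactly $q$ of the $w_i$, and*

$$R_g(y)=\gamma\Big/\prod_{j=0}^d\langle r_j,y\rangle,\qquad\gamma\ne0.$$

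*Proof.* We use induction on $d$. For $d=1$, the origin is a wall, so $s\le k$.

Let $d\ge2$, and let $\mathbb Rr$ be a pole. The walls of $g_{\pm r}$ come from walls of $g$. By Lemma 1, the induction hypothesis applies to one of these two functions and the nonzero images of the $w_i$. Thus each pole contains at least $s-s_{d-1}$ of the vectors. There are at least $d+1$ poles, so $(d+1)(s-s_{d-1})\le s$. This gives

$$d\,(s-s_{d-1})\le s_{d-1}\le dq+1.$$

Since $d\ge2$, integrality yields $s-s_{d-1}\le q$.

Now suppose $2s=k(d+1)$. The bound forces $k=2q$ and $s-s_{d-1}=q$. There are consequently exactly $d+1$ poles, each containing exactly $q$ vectors. By homogeneity, the numerator of $R_g$ is constant.

It remains to show that any $d$ poles are independent, since they can then be scaled as stated. For $d=2$ this holds because they are distinct. For $d\ge3$, pass to the quotient by any pole. It contains $dq$ nonzero images, so the equality case of the induction applies. The images of the other $d$ poles must be the $d$ lines it provides, and any $d-1$ of those are independent. □

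**Proposition 1.** *If $|S|\ge2$ and $d=d(S)<\infty$, then*

$$|S|\le k+(d-1)\lfloor k/2\rfloor\le k(d+1)/2.\tag{6}$$

*Suppose that $d\ge2$ and $2|S|=k(d+1)$. Then $k=2q$, and near some point of $Z_S$ there are affine functions $z_1,\dots,z_d$, vanishing at that point and with independent gradients, such that*

$$\partial_Sf=\gamma\,(\partial_{z_1}+\dots+\partial_{z_d})^{q-1}(\partial_{z_1}\cdots\partial_{z_d})^{q-1}\delta(z),\qquad\gamma\ne0.\tag{7}$$

*Moreover, $S$ splits into blocks $S^0,\dots,S^d$ of size $q$. On functions of $z$, the derivative $\partial/\partial\xi_i$ acts as a nonzero multiple of $\partial_{z_j}$ if $i\in S^j$ with $j\ge1$, and of $\sum_j\partial_{z_j}$ if $i\in S^0$.*

*Proof.* Take a cell of largest dimension whose relative interior lies in $Z_S$, and use (1). The distribution $\prod_{i\in S}\partial_{\bar e_i}g$ is nonzero and is supported at the origin. Hence the vectors $\bar e_i$, $i\in S$, are nonzero and $g$ is essential. Apply Lemma 2 to these vectors. Multiplying $R_g$ by $\prod_{i\in S}\langle\bar e_i,y\rangle$ gives (7). □

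Proposition 1 and the inequality $\kappa\ge k-1$ give the following relationships.

**Corollary 1.** *We have $\kappa=1$ exactly when $k\le2$, and $\kappa=2$ exactly when $k=3$. For $k\ge3$,*

$$k-1\le\kappa\le1+n(1-2/k),\qquad 1\le m\le 2n/k-1,$$

*and $m=1$ if $k$ is odd.*

## 3 Discrete Case

For discrete distributions, the order $\kappa$ determines how the cost of ambiguity can grow with the number of scenarios.

**Theorem 1.** *Let $N\ge2^n$ and $0<\theta\le2^{-n}$. Then*

$$\sup_{\mathbb P\text{ with at most }N\text{ atoms}}\omega(f,\mathbb P,\theta)\asymp\theta\,\min\{N,1/\theta\}^{1-1/\kappa},\qquad \sup_{\mathbb P}\omega(f,\mathbb P,\theta)\asymp\theta^{1/\kappa}.$$

*In particular, $\mathbb P\mapsto\mathbb E_{\mathbb P}f$ is Lipschitz for $d_U$ if and only if $k\le2$.*

*Proof.* Put $N'=\min\{N,1/\theta\}$, with $N=\infty$ for the second statement. Let $\nu=\mathbb Q-\mathbb P$ with $d_U(\mathbb P,\mathbb Q)\le\theta$. Then $|\nu|(\Omega)\lesssim\theta N'$. Indeed, this mass is at most $2$, and for finite $N$ we can also apply (3) to each atom of $\mathbb P$.

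Take a smooth probability density $\rho$ with compact support in $\Omega^\circ$. For $0<h\le1/2$, put

$$f_h(\xi)=\int f((1-h)\xi+hu)\rho(u)\,du.$$

Since $f$ is Lipschitz, $|f-f_h|\lesssim h$ and $|\partial_Sf_h|\lesssim h^{1-|S|}$. The latter derivative vanishes outside an $O(h)$-neighborhood of $Z_S$, which has volume $O(h^{d(S)})$. By (4),

$$|\nu(f)|\lesssim h\theta N'+\theta h^{1-\kappa}.$$

The choice $h=\frac12(N')^{-1/\kappa}$ proves both upper bounds.

For the lower bounds, let $S$ attain $\kappa$. Choose a cell $\sigma$ of codimension $d(S)$ with relative interior in $Z_S$. Let $G(u)$ be the sum of the last two terms in (1). Since $\partial_SG\ne0$, there is a box $B$, with edges in the directions of $S$, on whose vertices the alternating sum of $G$ is some $\gamma\neq0$.

The projection of $\sigma$ onto the coordinates $S$ has dimension at least $|S|-d(S)=\kappa$. Let $J=\lfloor2^{-n}N'\rfloor$. We can therefore choose $h\asymp J^{-1/\kappa}$ and points $\xi^1,\dots,\xi^J\in\sigma$ such that the boxes $\xi^l+hB$ have disjoint $S$-projections and (1) holds on each of them.

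Let $\mathbb P$ be uniform on their $2^{|S|}J\le N'$ vertices. Each vertex has mass at least $\theta$. Obtain $\mathbb Q$ by adding $\pm\theta$ at the vertices, with the alternating signs multiplied by the sign of $\gamma$. One box changes the distribution function by at most $\theta$, and only at points whose $S$-coordinates lie in its projection. Hence $d_U(\mathbb P,\mathbb Q)\le\theta$, while

$$\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f=\theta Jh|\gamma|\asymp\theta(N')^{1-1/\kappa}.$$

The last assertion follows from Corollary 1. □

## 4 Continuous Case

Throughout this section, $\mathbb P$ has a density $p$ with $0<p_-\le p\le p_+<\infty$ on $\Omega$. We first replace the reference distribution by one with a density. We then find the order of $\omega$, its constant at full width, and the resulting value of data.

### 4.1 Reference Distribution

We take $\mathbb P_0$ to be the empirical distribution. The following substitute is used only in proofs.

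**Lemma 3.** *There is a random measure $\tilde{\mathbb P}$ of mass one, with density $\tilde p$, such that*

$$d_U(\tilde{\mathbb P},\mathbb P_0)=o_P(M^{-1/2}),\qquad\|\tilde p-p\|_\infty=O_P(M^{-1/2}\log^nM).$$

*In particular, it is a probability distribution with probability tending to one.*

*Proof.* Divide $\Omega$ into $\lceil\log M\rceil^n$ equal cubes. Obtain $\tilde{\mathbb P}$ from $\mathbb P$ by spreading the signed mass $(\mathbb P_0-\mathbb P)(B)$ uniformly over each cube $B$. The distribution function of $\tilde{\mathbb P}-\mathbb P$ is the multilinear interpolant of that of $\mathbb P_0-\mathbb P$. By the multivariate Donsker theorem [6], $\sqrt M$ times the latter is bounded in probability and asymptotically uniformly equicontinuous. Equicontinuity gives the first estimate. Boundedness and (3) give the second. □

### 4.2 Convergence Analysis

**Theorem 2.** *For all sufficiently small $\theta$,*

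$$\omega(f,\mathbb P,\theta)\asymp\begin{cases}\theta,&k\le2,\\ \theta^{2/k}\log^{m-1}(1/\theta),&k\ge3.\end{cases}$$

*The constants and the threshold for $\theta$ depend on $\mathbb P$ only through $p_-$ and $p_+$.*

*Proof.* For $k\le2$, the upper bound is in Theorem 1. For the lower bound, use (5) with $S=\{i\}$, where $\partial_if\ne0$, and with $\Phi$ equal to $\theta$ times a suitable fixed bump. From now on $k\ge3$. In Steps 1–3, $\nu=\mathbb Q-\mathbb P$ with $d_U(\mathbb P,\mathbb Q)\le\theta$.

*Step 1: Haar expansion.* We use the tensor decomposition familiar from hyperbolic cross approximation [8]. Let $E_l$ be averaging over dyadic intervals of length $2^{-l}$, with $E_{-1}=0$. For $j\in\mathbb N_0^n$, put

$$H_j=\bigotimes_{i}(E_{j_i}-E_{j_i-1}),\qquad |j|=\sum_ij_i,\qquad S(j)=\{i:j_i\ge1\}.$$

The sums of $H_jf$ over $\max_i j_i\le l$ converge uniformly to $f$, and $\nu(H_0f)=0$. It suffices to bound $\sum_{j\ne0}|\nu(H_jf)|$.

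Write $u_1\ge\dots\ge u_n$ for the sorted entries of $j$, and put $u_{n+1}=0$. Consider the box with lower corner $\xi$ and edges $2^{-j_i}e_i$, $i\in S(j)$. Let $\Delta_jf(\xi)$ be the alternating sum of $f$ over its vertices if the box lies in $\Omega^\circ$, and zero otherwise. Put $Y_j=\{\Delta_jf\neq0\}$.

Let $\mathcal R_j$ be the dyadic partition with sides $\min\{1,2^{1-j_i}\}$. In one variable, $E_l-E_{l-1}$ for $l\ge1$ is, up to sign, half the difference of the averages over two sibling intervals. Applying this in each coordinate of $S(j)$, and using that $f$ is Lipschitz, gives

$$|H_jf|\le\frac1{|R|}\int_R|\Delta_jf|\lesssim2^{-u_1}\frac{|Y_j\cap R|}{|R|}\qquad\text{on }R\in\mathcal R_j.\tag{8}$$

*Step 2: the volume of $Y_j$.* Put $d_0=0$ and $d_a=\min_{|S|=a}d(S)$. This sequence is nondecreasing. Let $n'$ be the last index with $d_{n'}<\infty$. If $|S(j)|>n'$, then $H_jf=0$, and we omit such $j$ from all sums. For the others, define

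$$b(j)=2^{-u_1}\prod_{a=1}^{n'}2^{-u_a(d_a-d_{a-1})}=\prod_{a=1}^{n'}2^{-(1+d_a)(u_a-u_{a+1})}.$$

For $1\le\ell\le u_1$, let $Y_j^\ell$ be the $2^{1-\ell}$-neighborhood of $Y_j$ in $\Omega$, in the maximum norm. Write $j\wedge\ell$ for the entrywise minimum. We claim that

$$|Y_j^\ell|\lesssim2^\ell\,b(j\wedge\ell).\tag{9}$$

For $a\le|S(j)|$, let $S_a$ consist of the $a$ coordinates with the largest entries of $j$. The difference $\Delta_jf(\xi)$ is a signed sum of at most $2^n$ translated differences in the coordinates $S_a$. If it is nonzero, the box of one of these differences meets $Z_{S_a}$. Thus every $\xi\in Y_j$ is within $O(2^{-u_a})$ of one of boundedly many affine subspaces. Each of them is parallel to a cell and has codimension at least $d_a$.

Fix one such subspace for each $a$; there are boundedly many choices. Successively select $d_a-d_{a-1}$ normals of the $a$-th subspace so that all selected normals are independent. This is possible because its normal space has dimension at least $d_a$. The normals can be drawn from a finite list depending only on the subdivision. Each normal selected at stage $a$ confines the corresponding part of $Y_j^\ell$ to a slab of width $O(2^{-(u_a\wedge\ell)})$. Multiplying these widths proves (9).

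*Step 3: summation.* Let $L=\lfloor\log_2(1/\theta)\rfloor\ge n$. The function $H_jf$ is constant on dyadic boxes of volume $2^{-|j|}$. By (3), (8), and (9) with $\ell=u_1$,

$$|\nu(H_jf)|\lesssim\theta2^{|j|}\|H_jf\|_{L^1}\lesssim\theta2^{|j|}b(j).\tag{10}$$

We use this when $|j|\le L$.

If $|j|>L$, let $\ell$ be the largest integer with $|j\wedge\ell|\le L$, and put $j'=j\wedge\ell$. Then $1\le\ell<u_1$ and $L-n<|j'|\le L$. Each $R\in\mathcal R_j$ lies in some $R'\in\mathcal R_{j'}$. The two differ only in coordinates where $R'$ has side $2^{1-\ell}$, so

$$|Y_j\cap R|/|R|\le|Y_j^\ell\cap R'|/|R'|.$$

Since $|R'|\ge\theta$, inequality (3) gives $(\mathbb P+\mathbb Q)(R')\lesssim|R'|$. Now (8) and (9) yield

$$|\nu(H_jf)|\lesssim2^{-u_1}|Y_j^\ell|\lesssim2^{\ell-u_1}b(j').$$

The vector $j'$ determines $\ell$, its largest entry. It arises from at most $(s+1)^n$ vectors $j$ with $u_1=\ell+s$. The total contribution for a given $j'$ is therefore $O(b(j'))$. As $\theta2^{|j'|}\asymp1$, combining this with (10) gives

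$$|\nu(f)|\lesssim\theta\sum_{0<|j|\le L}2^{|j|}b(j).\tag{11}$$

Put $y_a=u_a-u_{a+1}$ and $\eta_a=1+d_a-2a/k$. Then $|j|=\sum_aay_a$, and

$$2^{|j|}b(j)=2^{(1-2/k)|j|}\prod_{a=1}^{n'}2^{-\eta_ay_a}.$$

We have $\eta_1>0$ and $\eta_k=0$, and (6) gives $\eta_a\ge0$ for all $a$. If $\eta_a=0$, then $a=k(d_a+1)/2$ with $1\le d_a\le m$. So at most $m$ of the $\eta_a$ vanish.

Each vector $(y_a)$ comes from at most $n!$ vectors $j$. Sum first over $y_k$, subject to $|j|\le L$. This geometric sum contributes $O(2^{(1-2/k)L})$. Each other index contributes a factor $O(1)$ if $\eta_a>0$, and at most $L+1$ if $\eta_a=0$. Thus (11) is $O(\theta^{2/k}L^{m-1})$.

*Step 4: the lower bound.* If $m\ge2$, take $S$ attaining $m$ and use Proposition 1, with $q=k/2\ge2$. If $m=1$, let $S$ be the support of the normal of a widest wall and use (2), with $z_1=z$. In that case all products over $j\ge2$ below are empty, and $S^0\cup S^1$ means $S$.

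Fix a smooth $\chi\ge0$, supported in the neighborhood where the formula for $\partial_Sf$ holds and positive at some point with $z=0$. Let $\psi_l\in C_c^\infty(-1,1)$ equal $s^l$ for $|s|\le1/2$. Put $\varepsilon=1/(k(m+1))$. Let $\mathcal T$ consist of the positive vectors $t$ such that $t_2,\dots,t_m$ are powers of two in $[\theta^{2\varepsilon},\theta^\varepsilon]$ and

$$t_1^2t_2\cdots t_m=\theta^{2/k}.$$

Then $t_1\le\theta^{2\varepsilon}$ and $|\mathcal T|\asymp\log^{m-1}(1/\theta)$. Define

$$\Phi=\sum_{t\in\mathcal T}\Phi_t,\qquad\Phi_t=\theta\,\chi(\xi)\,\psi_{k-2}(z_1/t_1)\prod_{j=2}^m\psi_{q-1}(z_j/t_j).$$

Because $\psi_{q-1}$ vanishes at zero and has compact support, the sum of $|\psi_{q-1}(z_j/t_j)|$ over all dyadic $t_j$ is bounded uniformly in $z_j$. Hence $\|\Phi\|_\infty\lesssim\theta$.

Next expand $\partial_S\Phi_t$ by the product rule. A derivative from $S^0\cup S^1$ costs $O(1/t_1)$, and one from $S^j$, $j\ge2$, costs $O(1/t_j)$. The terms in which no derivative falls on $\chi$ are therefore of size

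$$O\Big(\theta t_1^{-k}\prod_{j\ge2}t_j^{-q}\Big)=O(1).$$

In these terms each factor with $j\ge2$ is differentiated at least $q$ times. It then vanishes unless $t_j/2\le|z_j|\le t_j$, so only boundedly many $t$ contribute at any point. Every other term is $O(\theta^\varepsilon)$, and $\theta^\varepsilon|\mathcal T|\lesssim1$. Thus $\|\partial_S\Phi\|_\infty\lesssim1$.

Near $z=0$, the function $\Phi_t$ is $\chi$ times a monomial in $z$. The degree of this monomial equals the order of the operator in (7), or in (2) if $m=1$. The matching derivative occurs in that operator with nonzero coefficient. Consequently

$$\langle\partial_Sf,\Phi_t\rangle=\gamma'\theta\,(t_1^2t_2\cdots t_m)^{1-k/2}=\gamma'\theta^{2/k},$$

where $\gamma'\ne0$ does not depend on $t$ or $\theta$. For a small constant $\varepsilon'>0$, both measures $\mathbb P\pm\varepsilon'\partial_S\Phi\,d\xi$ are probability distributions within distance $\theta$ of $\mathbb P$, by (5). One of them raises the expectation of $f$ by $\varepsilon'|\gamma'||\mathcal T|\theta^{2/k}$. □

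### 4.3 The Leading Constant at Full Width

Let $n\ge3$. Let $B_n$ be the Bernoulli polynomial of degree $n$, and put

$$\beta_n=\max_{[0,1]}B_n-\min_{[0,1]}B_n,\qquad C_n=\frac1{24}\Big(\frac{2\,n!}{\beta_n}\Big)^{2/n}.$$

For example, $C_3=(9/8)^{1/3}$ and $C_4=2/\sqrt3$. The next lemma is a limiting case of Hörmander's form of the Landau–Kolmogorov inequality [13]. We include a proof by the classical method of counting zeros (compare [5]).

**Lemma 4.** *Let $A\ge0$ and $\bar p>0$. Among functions $\psi$ on $\mathbb R$ with $|\psi|\le A$ and $\psi^{(n)}\ge-\bar p$ in the sense of distributions,*

$$\sup\psi^{(n-2)}(0)=C_nA^{2/n}\bar p^{\,1-2/n}.$$

*The supremum is unchanged if $\psi$ is required to lie in $C_c^\infty(\mathbb R)$.*

*Proof.* Assume $A>0$, as the other case is trivial. The function $\psi^{(n-2)}+\bar pz^2/2$ is convex, so $\psi^{(n-2)}$ is continuous. Mollify $\psi$, multiply by a slowly varying cutoff, and multiply by a constant slightly below one. This gives an element of $C_c^\infty$ that satisfies both constraints strictly, with an arbitrarily small change in $\psi^{(n-2)}(0)$.

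Define $t$ by $\bar pt^n\beta_n=2A\,n!$. With braces denoting the fractional part, let

$$\psi_*(z)=-\bar pt^nB_n(\{z/t+1/2\})/n!+\text{const},$$

where the constant makes the range $[-A,A]$. This function is of class $C^{n-2}$. Its $n$-th derivative is $-\bar p$ plus positive point masses at the knots $t(\mathbb Z+1/2)$. Also $\psi_*^{(n-2)}(0)=\bar pt^2/24$, which is the stated value.

Now let $\psi\in C_c^\infty$ satisfy the constraints strictly, translated so that $\psi^{(n-2)}$ is largest at $0$. View it on a circle of length $Jt$ for a large integer $J$. The difference $\psi_*-\psi$ has at least $2J$ zeros. By Rolle's theorem, so does $w=(\psi_*-\psi)^{(n-2)}$. On each of the $J$ closed arcs between knots, $w$ is strictly concave and has at most two zeros. We have $w'(0)=0$, so $w(0)\le0$ would leave at most one zero on the arc containing $0$. This is impossible, and therefore $w(0)>0$. □

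For convex $f$ and a wall $\sigma$, let $\gamma_\sigma$ be the length of the jump of $\nabla f$. Let $\alpha_\sigma$ be the product of the $n$ entries of a unit normal. Using surface measure on the walls, define

$$K(f)=C_n\sum_\sigma\gamma_\sigma|\alpha_\sigma|^{2/n}\int_\sigma p^{1-2/n}.$$

This is positive exactly when $k=n$.

**Theorem 3.** *Let $n\ge3$, let $f$ be convex, and let $p$ be continuous. If $\theta\to0$ and the densities of probability distributions $\tilde{\mathbb P}$ converge uniformly to $p$, then*

$$\theta^{-2/n}\,\omega(f,\tilde{\mathbb P},\theta)\longrightarrow K(f).$$

*Proof.* Put $t=\theta^{1/n}$. Near a wall, $z$ denotes the signed distance to it.

*Lower bound.* Cover all but a small part of the area of the walls with $\alpha_\sigma\ne0$ by finitely many disjoint small balls $U_l\subset\Omega^\circ$. Choose them so that in each ball, $f$ is affine plus $\gamma_\sigma z_+$ for one wall $\sigma=\sigma(l)$. Take $\chi_l\in C_c^\infty(U_l)$ with $0\le\chi_l\le1$, and numbers $0<p_l<\inf_{U_l}p$. Take $\psi_l\in C_c^\infty$ nearly optimal in Lemma 4 for $A=|\alpha_\sigma|$ and $\bar p=p_l$. Set

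$$\Phi=\theta\sum_l\alpha_{\sigma(l)}^{-1}\,\chi_l\,\psi_l(z/t).$$

Then $|\Phi|\le\theta$, and $\partial_{[n]}\Phi=\chi_l\psi_l^{(n)}(z/t)+O(t)$ on $U_l$. So $\tilde{\mathbb P}+\partial_{[n]}\Phi\,d\xi$ is eventually a probability distribution within distance $\theta$ of $\tilde{\mathbb P}$. By (2) and (5), it raises the expectation by

$$t^2\sum_l\gamma_{\sigma(l)}\,\psi_l^{(n-2)}(0)\int_{\sigma(l)}\chi_l+O(t^3).$$

The sum can be made arbitrarily close to $K(f)$.

*Upper bound.* Take a sequence $\nu=\mathbb Q-\tilde{\mathbb P}$ along which $t^{-2}\nu(f)$ tends to the upper limit in question. By (3), $|\nu|$ gives mass $O(t^n)$ to every cube of side $t$.

Extend $f$ to $\mathbb R^n$ as the maximum of its affine pieces. The extension is affine near each relative interior point of an $(n-1)$-cell in $\partial\Omega$. Indeed, another piece active there would agree with the local piece on that facet of $\Omega$ and lie strictly below it throughout $\Omega^\circ$.

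Let $\rho$ be a smooth radial mollifier supported in the unit ball. Fix $\Lambda\ge1$, put $h=\Lambda t$, and let $g=f-f*\rho_h$. As in Theorem 1, all mixed derivatives of $f*\rho_h$ have $L^1(\Omega)$ norm $O(h^{2-n})$. By (4),

$$|\nu(f*\rho_h)|\lesssim\Lambda^{2-n}t^2.\tag{12}$$

The remainder $g$ is $O(h)$ and vanishes at distance more than $h$ from the kinks.

Fix $\varepsilon>0$, and take a finite smooth partition of unity $\chi_0,\chi_1,\dots$ on $\Omega$. We require $\chi_0$ to be supported within $\varepsilon$ of the cells of dimension at most $n-2$. Every other $\chi_l$ is supported in an open ball of diameter at most $\varepsilon$. Either $f$ is affine on this ball, or the ball lies in $\Omega^\circ$ and $f$ is affine plus $\gamma_\sigma z_+$ on it. Balls of the first kind contribute nothing for small $h$. The support of $\chi_0g$ is covered by $O(h\varepsilon t^{-n})$ cubes of side $t$, so

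$$|\nu(\chi_0g)|\lesssim\varepsilon\Lambda^2t^2.\tag{13}$$

For $\chi=\chi_l$ of the second kind, define measures on the line by

$$\mu_t(u)=t^{-1}\int\chi(\xi)\,u(z/t)\,d\nu.$$

They are locally uniformly bounded. Passing to a subsequence, they converge vaguely to some $\mu$, for every such $l$. Put $s=\int_\sigma\chi$ and $\bar p=\int_\sigma\chi p$. Since $\mathbb Q\ge0$, we have $\mu\ge-\bar p\,dz$.

For $u\in C_c^\infty(\mathbb R)$, integrating by parts in all $n$ coordinates gives

$$|\mu_t(u)|\le t^{-1}\theta\,\|\partial_{[n]}(\chi\,u(z/t))\|_{L^1}\longrightarrow|\alpha_\sigma|\,s\,\|u^{(n)}\|_{L^1}.$$

By the Hahn–Banach theorem, $\mu=\psi^{(n)}$ with $|\psi|\le|\alpha_\sigma|s$. If $s=0$, then $\mu=0$. Otherwise Lemma 4 applies to $\psi$.

On the support of $\chi$ we have $g=\gamma_\sigma t\,w(z/t)$. Here $w$ is continuous with compact support, and $w''=\delta-\rho^1_\Lambda$, where $\rho^1_\Lambda$ is the one-dimensional marginal of $\rho_\Lambda$. Hence $t^{-2}\nu(\chi g)$ converges to

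$$\gamma_\sigma\Big(\psi^{(n-2)}(0)-\int\psi^{(n-2)}\rho_\Lambda^1\Big)\le\gamma_\sigma C_n(|\alpha_\sigma|s)^{2/n}\bar p^{\,1-2/n}+O(\Lambda^{2-n}s).$$

The error term comes from moving $n-2$ derivatives onto $\rho^1_\Lambda$. Sum over $l$ and add (12) and (13). Let $\varepsilon\to0$, using the uniform continuity of $p$, and then let $\Lambda\to\infty$. The upper limit is at most $K(f)$. □

### 4.4 Value of Data

We return to (RA-SP), with $d_\zeta=d_U$ and the empirical reference distribution. We assume one of the following.

(A) The set $X$ is finite, and each $Q(x,\cdot)$ is continuous and piecewise linear on $\Omega$.

(B) The set $X$ is compact, and $Q(x,\xi)=\varphi(\xi-Tx)$, where $\varphi:\mathbb R^n\to\mathbb R$ is continuous and piecewise linear with finitely many pieces.

**Theorem 4.** *Assume (A) or (B), and $0<p_-\le p\le p_+$. Suppose that (SP) has a unique optimal decision $x^*$ and that $f=Q(x^*,\cdot)$ is nonconstant, with width $k$. Let $\theta=\lambda/\sqrt M$ for any fixed $\lambda>0$.*

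1. *If $k\le2$, then $v_M-v=O_P(M^{-1/2})$.*
2. *If $k\ge3$ and $f$ has multiplicity $m$, there are constants $0<c_1<c_2$, depending also on $\lambda$, such that with probability tending to one,*
$$c_1M^{-1/k}(\log M)^{m-1}\le v_M-v\le c_2M^{-1/k}(\log M)^{m-1}.$$
3. *If $k=n\ge3$, $f$ is convex, and $p$ is continuous, then $M^{1/n}(v_M-v)\to\lambda^{2/n}K(f)$ in probability.*

*Proof.* Let $k\le2$. Evaluating (RA-SP) at $x^*$ and using Theorem 1 gives

$$v_M-v\lesssim\theta+d_U(\mathbb P_0,\mathbb P)=O_P(M^{-1/2}).$$

Also, $v_M$ is at least the sample average approximation value. That value is $v+O_P(M^{-1/2})$, because the objective is bounded and uniformly Lipschitz in $x$ on a compact set [18, Chapter 5].

Let $k\ge3$, and take $\tilde{\mathbb P}$ from Lemma 3. Fix $\varepsilon\in(0,1)$. With probability tending to one, the ball of radius $\theta$ around $\mathbb P_0$ lies between the balls of radii $(1-\varepsilon)\theta$ and $(1+\varepsilon)\theta$ around $\tilde{\mathbb P}$. Moreover,

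$$\sup_{x\in X}|\mathbb E_{\tilde{\mathbb P}}Q(x,\xi)-\mathbb E_{\mathbb P}Q(x,\xi)|=O_P(M^{-1/2}\log^nM)=o_P(\theta^{2/k}).\tag{14}$$

Evaluating at $x^*$ and applying Theorems 2 and 3 to $\tilde{\mathbb P}$ proves the upper bounds.

For the lower bounds, fix a neighborhood $U$ of $x^*$. Outside $U$, the objective of (SP) exceeds $v$ by a positive constant. By (14), the same holds for (RA-SP) with probability tending to one. Under (A), take $U\cap X=\{x^*\}$ and apply Theorems 2 and 3.

Under (B), use the perturbations constructed for the lower bounds in those theorems, with radius $(1-\varepsilon)\theta$. They are supported in a compact subset of $\Omega^\circ$ that does not depend on $\theta$. For $x\in U$, translate them by $T(x-x^*)$. If $U$ is small, they remain admissible. For Theorem 2 this needs only the lower bound on the density. For Theorem 3 it follows from $p_l<\inf_{U_l}p$ and the continuity of $p$.

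The translated perturbation raises the expectation of $Q(x,\cdot)$ by exactly the amount by which the original raises that of $f$. Since the objective of (SP) is at least $v$ everywhere, (14) gives the lower bounds. For part 3, finally let $\varepsilon$ and the error in the construction tend to zero. □

## 5 Examples

We compute the indices for three models. Statements about $v_M-v$ are under the hypotheses of Theorem 4.

### 5.1 Newsvendor Problem

A multiproduct newsvendor has a recourse function that is a sum of functions of one demand each, so $k=1$. Adding a charge for the largest shortage, $\max_i(\xi_i-x_i)_+$, gives $k\le2$. In both models the gap is $O_P(M^{-1/2})$ for any number of products.

### 5.2 Facility Location Problem

In the instance of [19], there are $n=10$ demand sites and the unit shipping cost depends only on the facility. Suppose that the demands range over a cube, rescaled to $\Omega$, and restrict $X$ to the decisions that can serve every demand vector. The recourse function is then affine plus

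$$\sum_l\gamma_l(\xi_1+\dots+\xi_n-b_l)_+,\qquad\gamma_l>0,$$

with a breakpoint $b_l$ wherever one facility fills and a more expensive one starts shipping.

If a breakpoint of the optimal decision lies in $(0,n)$, then $k=n$. The gap has exact order $M^{-1/10}$, although the radius has order $M^{-1/2}$ and the cost depends only on total demand. For uniform demand,

$$K(f)=C_n\sum_l\gamma_lI_n(b_l),$$

where $I_n$ is the density of a sum of $n$ independent uniform variables on $[0,1]$.

### 5.3 Project Completion Time

Consider $r+1\ge2$ parallel chains with $q\ge2$ activities each, so that $n=q(r+1)$. Let $y_j$ be the total duration of chain $j$, and let $f=\max(y_0,\dots,y_r)$. Then $k=2q$. From

$$\max_jy_j=\int_0^\infty\Big(1-\prod_j\mathbf 1\{y_j\le s\}\Big)ds$$

we see that $Z_{[n]}=\{y_0=\dots=y_r\}\cap\Omega^\circ$. Hence $m=r$ and $\kappa=n-r$, and both upper bounds in Corollary 1 are attained.

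For $q=2$, a density bounded above and below gives $\omega\asymp\theta^{1/2}\log^{r-1}(1/\theta)$, while the worst case over all distributions is $\theta^{1/(r+2)}$. In particular, every nonnegative integer power of the logarithm occurs.

## 6 Conclusion

The radius of a Kolmogorov confidence set does not by itself describe the value of data. For continuous piecewise linear recourse and a density bounded above and below, the exponent is set by the largest number of random parameters in a single kink. Intersections of kinks can add logarithms, but they cannot change that exponent. They can change it when the distribution is unrestricted. Our estimates are for a fixed recourse function, and their constants may be large in high dimension. We have not treated discontinuous mixed-integer recourse or the leading constant for $3\le k<n$.
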